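# Two Points per Center: Multiquadric Networks on Arbitrary Point Sets in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Holden observed that a radial basis function network with $p$ variable centers shatters every set of $p$ distinct points, with no assumption of general position. We ask how far this can be improved for the standard basis functions, when the width is fixed and the input dimension is at least three. For Gaussians it cannot be improved. For the linear, multiquadric, and inverse multiquadric functions we prove that $p$ centers interpolate arbitrary real values on every set of $2p-1$ points. For the cubic and the thin plate spline, with their usual affine term, the number is $2p+1$. For $p\ge2$ these numbers are best possible even for classification, except perhaps for the thin plate spline and for multiquadric exponents above $1/2$. The method also shows that every linear functional on an $m$-dimensional space of analytic solutions of a second-order elliptic equation, on a connected domain, is a combination of $\lfloor m/2\rfloor+1$ point evaluations.

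## 1. Radial basis function networks with variable centers

This article concerns networks that form the sum

$$\overline f(x)=\sum_{i=1}^p\lambda_i\,\phi(\|x-y_i\|)+\psi(x),\qquad x\in\mathbf R^n, \tag{1}$$

and output 1 if $\overline f(x)\ge0$ and 0 otherwise. The norm is Euclidean. Both the weights $\lambda_i\in\mathbf R$ and the centers $y_i\in\mathbf R^n$ adapt. The basis function $\phi$ is one of those in Table 1, and its width $c>0$ is fixed. As in Anthony and Holden [1], $\psi$ is an adaptable affine function for the cubic and the thin plate spline, and is zero otherwise.

| Type | $\phi(r)$ | Exponent $\beta$ | Largest $N$ such that every $N$-point set is shattered |
|---|---|---|---|
| Gaussian | $\exp(-r^2/c^2)$ | none | $p$ |
| Inverse multiquadric | $(r^2+c^2)^\beta$ | $\beta<0$ | $2p-1$ |
| Multiquadric | $(r^2+c^2)^\beta$ | $0<\beta\le1/2$ | $2p-1$ |
| Multiquadric | $(r^2+c^2)^\beta$ | $1/2<\beta<1$ | at least $2p-1$ |
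| Linear | $r$ | $1/2$ | $2p-1$ |
| Cubic | $r^3$ | $3/2$ | $2p+1$ |
| Thin plate spline | $r^2\ln r$ | $1$ | at least $2p+1$ |

Table 1: The basis functions, and the values proved here for $n\ge3$ and $p\ge2$.

Using Micchelli's interpolation theorems [10], Anthony and Holden [1, Corollary 17] concluded that these networks shatter *any* $p$ distinct points: one places a center on each point. They remarked that general position is not needed. The last column of Table 1 shows what is gained by placing the centers elsewhere.

The idea behind the gain is as follows. Two nearby centers imitate the value and the gradient of a basis function with respect to its center. We show that such a pair satisfies at least four new interpolation conditions, until few conditions remain or those that remain involve only the points of one line or circle. On a line or circle a pair may satisfy only three. There, however, the basis functions obey an elliptic equation in two variables, and a ring of $d$ centers around one further center satisfies $2d+1$ conditions.

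## 2. Shattering every set

**Definition 1.** *A finite set is* shattered *by a network if the network can induce all of its dichotomies. We write $\mathcal C(\phi,n,p)$ for the largest $N$ such that (1) shatters every set of $N$ points in $\mathbf R^n$.*

The Vapnik-Chervonenkis dimension asks only that *some* set be shattered. For Gaussian networks it is at least $n(p-1)$, by Lee, Bartlett, and Williamson [8], and Schmitt [12] proved bounds superlinear in the number of parameters when the widths also adapt. An intermediate question concerns sets in general position, or generic sets; see Cover [6], Baum [2], Sontag [15], Bubeck et al. [5], and Madden and Thrampoulidis [9]. Lower bounds of either kind say nothing about $\mathcal C$, and we know of no earlier improvement of the bound in [1] for these networks.

The closest analogue of our result is due to Sontag [14], who showed that sigmoidal units have twice the worst-case power of threshold units. For such units a generic projection reduces the problem to one input. That reduction is not available for radial units.

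For the upper bounds we count sign changes on a line. For Gaussians this is Descartes' rule of signs, which Schmitt [13] applied to univariate networks. Binyamini, Kiro, Logunov, Novikov, and Zakharov [3] proved that a nonzero combination of $p$ powers of positive quadratics has at most $2p-2$ real zeros when the exponent is at most $-1/2$, and at most $2p$ when it is $1/2$. Section 5 adapts their nodal domain method.

## 3. Representing functionals by point evaluations

We shall regard the basis functions as functions of the center. Interpolation then amounts to writing a linear functional as a combination of point evaluations. This section treats that problem in general.

### 3.1 Notation and definitions

Let $\Omega\subseteq\mathbf R^n$ be open and connected, with $n\ge2$. Let $U$ be a finite-dimensional space of real analytic functions on $\Omega$, and let $\delta_y\in U^*$ be evaluation at $y$. The *jet* of $F$ at $y$ is $(F(y),\nabla F(y))$. We write $U[y_1,\dots,y_k]$ for the subspace of functions whose jets vanish at $y_1,\dots,y_k$. The *jet rank* of $U$ is the largest codimension of $U[y]$ in $U$.

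"Generic" means outside the zero set of a nonzero analytic function. An analytic matrix attains its largest rank at generic points.

**Definition 2.** *A* representation *of $L\in U^*$ with $p$ nodes is a solution of*

$$E_p(\lambda,y):=\sum_{i=1}^p\lambda_i\delta_{y_i}=L. \tag{2}$$

*It is* regular *if the derivative of $E_p:\mathbf R^p\times\Omega^p\to U^*$ is onto there.*

By an *elliptic equation* we mean $\sum A_{ij}\partial_i\partial_jG+\sum B_i\partial_iG+B_0G=0$, with continuous real coefficients and $(A_{ij})$ positive definite.

**Definition 3.** *The space $U$ is* planar *if, on some nonempty open subset of $\Omega$, there are a nowhere zero analytic function $\omega$ and an analytic submersion $\pi$ onto a disc $D\subset\mathbf R^2$ such that*

$$F=\omega\cdot(G_F\circ\pi)\qquad\text{for all }F\in U, \tag{3}$$

*where the functions $G_F$ satisfy a common elliptic equation on $D$.*

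The zero space is planar, as is every subspace of a planar space.

**Lemma 4.** *Let $U$ have jet rank $r\le3$. Then $U$ is planar if either (a) $\dim U=r$, or (b) its members satisfy a common elliptic equation on $\Omega$.*

**Proof.** Assume $U\neq0$. Work near a point where the jets have rank $r$ and some $F_0\in U$ is nonzero. The gradients of the ratios $F/F_0$ span a space of constant dimension $r-1$ there. Choose $r-1$ ratios with independent gradients, and add linear functions if necessary to obtain a submersion $\pi$ into $\mathbf R^2$. The constant rank theorem gives (3) locally, with $\omega=F_0$.

In case (a), $F_0$ and the chosen numerators form a basis of $U$. Every $G_F$ is then affine, and so harmonic.

In case (b), substitute (3) into the equation, divide by $F_0$, and restrict to a local section of $\pi$. This gives a common equation for the $G_F$. Its principal matrix is $(D\pi)(A_{ij})(D\pi)^T$, which is positive definite. ∎

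### 3.2 Rings of nodes

**Lemma 5.** *If $U$ is planar of dimension $m$, then every nonzero $L\in U^*$ has a regular representation with $\lfloor m/2\rfloor+1$ nodes.*

**Proof.** The map $F\mapsto G_F$ is injective by analyticity. Regular representations for its image lift to $U$, because $\pi$ is a submersion and $\omega\ne0$. We may therefore assume that $U$ consists of analytic solutions of an elliptic equation on $D$.

*Orders of vanishing.* Let $U_j(z)$ consist of the functions whose derivatives of order less than $j$ vanish at $z$. It is zero for large $j$. After shrinking $D$ around a generic point, all the $U_j(z)$ have constant dimension, so they form smooth vector bundles. Let $d$ be the largest index with $U_d\neq0$. Let $H_j(z)\cong U_j(z)/U_{j+1}(z)$ be the space of Taylor terms of degree $j$ of members of $U_j(z)$.

Suppose $z\mapsto G_z$ is a local section of $U_{j+1}$. Differentiate the identities $(\partial^\gamma G_z)(z)=0$, $|\gamma|\le j$, with respect to $z_i$. We find that $\partial G_z/\partial z_i$ lies in $U_j(z)$, and that its term of degree $j$ is $-\partial_i$ of the term of degree $j+1$ of $G_z$. Hence $\partial_iH_{j+1}(z)\subseteq H_j(z)$.

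At a given $z$, choose linear coordinates centered at $z$ in which $(A_{ij}(z))$ is the identity, and combine them into a complex coordinate $\zeta$. The lowest-order terms of the equation show that $H_j(z)$ consists of harmonic polynomials $\operatorname{Re}(a\zeta^j)$. The two partial derivatives of a nonzero polynomial of this form span all homogeneous harmonic polynomials of degree $j-1$.

Descending from $H_d\ne0$, we see that for $j<d$ the space $H_j(z)$ contains all homogeneous harmonic polynomials of degree $j$, and is spanned by derivatives of members of $H_{j+1}(z)$. Counting dimensions gives $d=\lfloor m/2\rfloor$.

It also follows that, for $j<d$, the space $U_j(z)$ is spanned by $U_{j+1}(z)$ and the derivatives of sections of $U_{j+1}$. If $L$ vanished on $U_d(z)$ for all $z$, it would therefore vanish on $U_0=U$. So we may fix $z$ with $L\ne0$ on $U_d(z)$. If $d=0$, the single node $z$ suffices. Assume $d\ge1$.

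*The ring.* Choose a basis $G_1,\dots,G_m$ of $U$ whose lowest-order terms $P_s$ are $1$, the polynomials $\operatorname{Re}\zeta^j$ and $\operatorname{Im}\zeta^j$ for $1\le j<d$, and a basis of $H_d(z)$. Put $d_s=\deg P_s$ and consider the system

$$\sum_{i=0}^d\mu_i\,\varepsilon^{-d_s}G_s(\varepsilon\zeta_i)=\varepsilon^{d-d_s}L(G_s),\qquad s=1,\dots,m. \tag{4}$$

For $\varepsilon\ne0$ it says that the weights $\varepsilon^{-d}\mu_i$ and the nodes $\varepsilon\zeta_i$ represent $L$. It extends smoothly to $\varepsilon=0$, where the left side is $\sum_i\mu_iP_s(\zeta_i)$.

For the one or two indices with $d_s=d$, write $P_s=\operatorname{Re}(a_s\zeta^d)$, and choose $w\in\mathbf C$ with $\operatorname{Re}(a_sw)=L(G_s)$. Then $w\ne0$. Let $\zeta_1,\dots,\zeta_d$ be the roots of $d\zeta^d=w$, each with weight 1, and let $\zeta_0=0$ have weight $-d$. This solves (4) at $\varepsilon=0$.

The derivative in $(\mu_0,\zeta_1,\dots,\zeta_d)$ is onto there. Indeed, $\mu_0$ controls the total weight, and the power sums $\sum_i\zeta_i^j$, $1\le j\le d$, have the nonsingular complex Jacobian $(j\zeta_i^{j-1})$. The implicit function theorem now gives a regular representation for small $\varepsilon\ne0$. ∎

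### 3.3 Pairs of nodes

Imitating a derivative by two units is a familiar device [5, 9, 16]. So is writing a vector as a difference of two nearby sums; see Blekherman and Teitler [4]. We need versions that work modulo a subspace.

**Lemma 6.** *If the restriction of $L\in U^*$ to $U[y]$ has a regular representation with $p$ nodes, then $L$ has one with $p+2$ nodes.*

**Proof.** For $a\in\mathbf R$ and $b\in\mathbf R^n$, put

$$\Phi_\varepsilon(\theta,a,b)=E_p(\theta)+a\delta_y+\varepsilon^{-1}(\delta_{y+\varepsilon b}-\delta_y).$$

This extends smoothly to $\varepsilon=0$. There the last two terms become $F\mapsto aF(y)+b\cdot\nabla F(y)$, and these functionals form the annihilator of $U[y]$. So $\Phi_0=L$ has a solution at which the derivative is onto. The same then holds for small $\varepsilon\ne0$, when $\Phi_\varepsilon$ factors through $E_{p+2}$. ∎

**Proposition 7.** *Let $\dim U=m$. Every $L\in U^*$ has a representation with $\lfloor m/2\rfloor+1$ nodes if either of the following holds.*

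*(a) For some $k\ge0$ and generic $y\in\Omega^k$, the space $U[y]$ is planar and has dimension at most $m-4k$.*

*(b) Every subspace of $U$ of jet rank at most 3 is planar.*

**Proof.** Assume (a). Take a nonempty open set $O\subseteq\Omega^k$ on which (a) holds and $\dim U[y]$ is constant. If $L\ne0$ on $U[y]$ for some $y\in O$, apply Lemma 5 to $U[y]$ and then apply Lemma 6 $k$ times. This uses at most $\lfloor(m-4k)/2\rfloor+1+2k=\lfloor m/2\rfloor+1$ nodes.

Otherwise $L$ annihilates $U[y]$ for all $y\in O$. When all weights are nonzero, the annihilator of $U[y]$ is the image of the derivative of $E_k$. By the constant rank theorem, $E_k$ maps a small open set onto a submanifold to which the constant vector field $L$ is everywhere tangent. An integral curve gives points $v$ and $v+tL$, $t\ne0$, in the image of $E_k$. Subtracting represents $L$ with $2k\le m/2$ nodes.

Now assume (b). Let $m_k$ be the least dimension of $U[y]$ over $y\in\Omega^k$, and take the first $k$ with $m_{k+1}>m_k-4$. For generic $y$, the space $U[y]$ has dimension $m_k\le m-4k$ and jet rank at most 3. Thus (a) holds. ∎

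Lemma 4(b) and Proposition 7(b) give the following.

**Theorem 8.** *Let $U$ be an $m$-dimensional space of real analytic solutions of an elliptic equation on a connected open subset of $\mathbf R^n$, $n\ge2$. Every linear functional on $U$ is a linear combination of at most $\lfloor m/2\rfloor+1$ point evaluations.*

## 4. Interpolation with variable centers

Throughout this section $n\ge3$, the function $\phi$ is any entry of Table 1 other than the Gaussian, $S$ is a set of $N$ points, and $\Omega$ is an open ball disjoint from $S$.

Put $q_x(y)=\|x-y\|^2+c^2$, taking $c=0$ for the linear, cubic, and thin plate spline functions. Then $\phi(\|x-y\|)=h(q_x(y))$, where $h(t)=\frac12t\ln t$ for the thin plate spline and $h(t)=t^\beta$ otherwise. For $a\in\mathbf R^S$, define

$$F_a=\sum_{x\in S}a_x\,h(q_x)\qquad\text{on }\Omega. \tag{5}$$

Call $a$ *admissible* if $\sum_xa_x\psi(x)=0$ for every $\psi$ allowed in (1). For $T\subseteq S$, let $U_T$ consist of the $F_a$ with $a$ admissible and supported on $T$. We shall verify a hypothesis of Proposition 7 for $U_S$.

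Call vectors $a^1,\dots,a^r$ *jet-independent* if the jets of the $F_{a^i}$ are linearly independent at some point of $\Omega$. Lemmas 10 and 11 show in particular that a single nonzero vector has this property, so $a\mapsto F_a$ is injective.

### 4.1 Points on a circle

From now on "circle" includes straight lines. The polynomials $q_x$ satisfy the same linear relations as the vectors $(1,x,\|x\|^2)$. So any three are independent, and their span contains a fourth exactly when the four points lie on a circle.

**Lemma 9.** *If $T$ lies on a circle, then $U_T$ is planar.*

**Proof.** For a line, choose coordinates with $x=(t,0)$ and $y=(s,y')$, and put $b=(\|y'\|^2+c^2)^{1/2}$. Then $q_x=(t-s)^2+b^2$, and $y\mapsto(s,b)$ is a submersion off the line. We have

$$\Big(\partial_s^2+\partial_b^2-\frac{2\beta}{b}\partial_b\Big)h(q_x)=4q_xh''(q_x)+4(1-\beta)h'(q_x).$$

This is zero for $h(t)=t^\beta$. For the thin plate spline it is the constant 2, which admissible vectors annihilate.

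For a circle of radius $R$, write $x=(Re_x,0)$ with $e_x$ a unit vector in $\mathbf R^2$, and $y=(w,y')$. Then

$$q_x=\kappa(1-v\cdot e_x),\qquad \kappa=R^2+\|y\|^2+c^2,\qquad v=2Rw/\kappa.$$

Off the circle, $\|v\|<1$. The map $y\mapsto v$ is a submersion at the origin, and hence generically. For admissible $a$ we have $F_a=\kappa^\beta\sum_xa_xh(1-v\cdot e_x)$; in the thin plate case the additional term is affine in $x$ and cancels. The operator

$$\Delta-\sum_{i,j}v_iv_j\partial_i\partial_j+2(\beta-1)\,v\cdot\nabla-\beta(\beta-1)$$

is elliptic for $\|v\|<1$ and annihilates $(1-v\cdot e_x)^\beta$. For the thin plate spline it sends $h(1-v\cdot e_x)$ to $(1+v\cdot e_x)/2$, which is again affine in $x$. ∎

### 4.2 Basis functions with branch points

**Lemma 10.** *Suppose $\beta$ is not a negative integer. Let $B\subseteq S$ have $r\le4$ points, with $(q_x)_{x\in B}$ linearly independent. If the restrictions of $a^1,\dots,a^r$ to $B$ are linearly independent, then these vectors are jet-independent.*

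**Proof.** Put $g_x=(q_x,\beta\nabla q_x)$. The jet of $q_x^\beta$ is $t_xg_x$, where $t_x=q_x^{\beta-1}$. For the thin plate spline the jet of $h(q_x)$ is $t_xg_x+(0,\frac12\nabla q_x)$, where $t_x=\frac12\ln q_x$.

By the Cauchy-Binet formula, each $r\times r$ minor of the matrix of jets of the $F_{a^i}$ is a combination of the products $\prod_{x\in B'}t_x$, $B'\subseteq S$, with coefficients polynomial in $y$. The coefficient for $B'=B$ is $\det(a^i_x)_{x\in B}$ times the corresponding minor of $(g_x)_{x\in B}$.

One of the latter minors is a nonzero polynomial. For if the $g_x(y)$, $x\in B$, are dependent, some nonzero combination of these $q_x$ has zero jet at $y$, and so is a multiple of $\|\cdot-y\|^2$. As $y$ ranges over $\Omega$, the polynomials $\|\cdot-y\|^2$ span a space of dimension $n+2>r$. They cannot all lie in the span of $(q_x)_{x\in B}$.

It remains to show that the products $\prod_{x\in B'}t_x$ are linearly independent over the polynomials. Restrict a nontrivial relation to a generic real line through $\Omega$. It stays nontrivial, and the $q_x$ become quadratics with simple nonreal roots, no root being shared. Write the relation as $P+t_xQ=0$, where $P$ and $Q$ do not involve $t_x$. Analytic continuation around one root of $q_x$ replaces $t_x$ by $e^{2\pi i\beta}t_x\ne t_x$, or by $t_x+\pi i$, and leaves $P$ and $Q$ unchanged. Hence $P=Q=0$. Repeating the argument shows that all coefficients vanish, a contradiction. ∎

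### 4.3 Rational basis functions

In this subsection $\beta$ is a negative integer, so $c>0$ and every vector is admissible. We use poles in place of branch points.

**Lemma 11.** *(a) For $r\le3$, any $r$ linearly independent vectors are jet-independent.*

*(b) Let $A$ be the intersection of $S$ with a circle. Suppose that $a^1,a^2,a^3$ have linearly independent restrictions to $A$, and that $a^4\ne0$ vanishes on $A$. Then the four vectors are jet-independent.*

**Proof.** On $\mathbf C^{n+2}$, with coordinates $(y_0,y,y_\infty)$, put

$$Q=y\cdot y+c^2y_0^2-y_0y_\infty,\qquad \ell_x=y_\infty-2x\cdot y+\|x\|^2y_0.$$

The cone $X=\{Q=0\}\setminus\{0\}$ is a connected complex manifold. The points $\tau(1,y,y\cdot y+c^2)$ form a dense open part of it, on which the rational function $\widehat F_a=\sum a_x\ell_x^\beta$ equals $\tau^\beta F_a(y)$. Since $\beta\ne0$, vectors $a^i$ are jet-independent exactly when the differentials of the $\widehat F_{a^i}$ are independent somewhere on $X$.

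Let $A\subseteq S$ consist of $r=1$ or $r=2$ points, or let $A$ be as in (b) and $r=3$. The forms $\ell_x$, $x\in A$, span an $r$-dimensional space containing no other $\ell_x$, $x\in S$. Their common real kernel $K$ has dimension $n+2-r\ge2$. On $K$ we have $Q=\|y-y_0x\|^2+c^2y_0^2$ for $x\in A$, so $Q$ is positive definite there.

Choose $Q$-orthonormal $e,e'\in K$ with $\ell_x(e)\neq0$ for all $x\in S\setminus A$. Then $P=e+ie'$ lies on $X$, and $\ell_x(P)=0$ exactly for $x\in A$. Also $dQ_P(e)\ne0$, so $dQ_P$ is not in the span of $(\ell_x)_{x\in A}$. A basis $z=(z_1,\dots,z_r)$ of that span can therefore be completed by linear forms $w$ to local coordinates $(z,w)$ on $X$ near $P$.

Taking $A=\{x\}$ with $a_x\ne0$ shows that $\widehat F_a$ has a pole whenever $a\ne0$. This proves (a) for $r=1$.

Now assume (a) for $r$. Let $a^1,\dots,a^r$ have independent restrictions to $A$, and let $a^{r+1}\ne0$ vanish on $A$. Since $\beta<0$, as $\varepsilon\to0$ we have

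$$\varepsilon^{-\beta}\widehat F_{a^i}(\varepsilon z,w)\longrightarrow L_i(z):=\sum_{x\in A}a^i_x\ell_x^\beta\qquad(i\le r).$$

By (a), the $L_i$ have generically independent differentials.

The function $\widehat F_{a^{r+1}}$ is holomorphic near $P$ and not identically zero. Let $R(z,w)$ be its lowest nonzero homogeneous part in $z$, of degree $d\ge0$. Then $\varepsilon^{-d}\widehat F_{a^{r+1}}(\varepsilon z,w)\to R$. Euler's identity gives $w\cdot\partial_wR=(\beta-d)R\not\equiv0$. Thus $R$ depends on $w$, and $dL_1,\dots,dL_r,dR$ are generically independent.

The convergence is locally uniform off the poles, so differentials converge too. Hence $a^1,\dots,a^{r+1}$ are jet-independent. For $r=1,2$, Gaussian elimination puts any $r+1$ independent vectors in this form, which proves (a). The case $r=3$ is (b). ∎

For a circle $C$, the jets at $y$ of the functions $q_x^\beta$, $x\in C$, are multiples of $(q_x,\beta\nabla q_x)$, and so span at most three dimensions. Consequently

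$$\dim U_T[y_1,\dots,y_k]\ge|T|-3k\qquad\text{if }T\subseteq C. \tag{6}$$

Call a set of $4k$ points *balanced* if no circle contains more than $3k$ of them.

We also need the Sylvester-Gallai theorem: a finite noncollinear set in $\mathbf R^n$ determines a line containing exactly two of its points. Inversion gives the following standard consequence (compare Motzkin [11]). If a finite set does not lie on a circle, then through each of its points there passes a circle containing exactly three points of the set.

**Lemma 12.** *If $T$ is a balanced set of $4k$ points, then $U_T[y]=0$ for generic $y\in\Omega^k$.*

**Proof.** It suffices to find one such $y$. We use induction, the case $k=0$ being trivial. Choose $y_1,\dots,y_{k-1}$ that work for all balanced subsets of $T$ of size $4k-4$, and put $V=U_T[y_1,\dots,y_{k-1}]$. We must show that the jet rank of $V$ equals its dimension.

We shall choose $B=\{x_1,x_2,x_3,x_4\}$ with $T\setminus B$ balanced. A member of $V$ is then determined by its coefficients on $B$, so $\dim V\le4$. If $\dim V\le3$, Lemma 11(a) finishes the proof. If $\dim V=4$, the coefficients on $B$ can be prescribed freely. By Lemma 11(b), applied to $T$, it then suffices to find a nonzero member of $V$ whose coefficients vanish on the circle $C'$ through $x_1,x_2,x_3$.

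*Case 1: some circle $C$ contains $3k$ points of $T$.* Choose $x_1,x_2,x_4$ on $C$ and $x_3$ off it. Then $T\setminus B$ is balanced: it is empty if $k=1$, and otherwise any circle other than $C$ contains at most $k+1\le3(k-1)$ of its points. By (6), the members of $V$ supported on $C$ form a space of dimension at least 3. Some nonzero one has zero coefficients at $x_1$ and $x_2$. It is as required, since $C'\cap C=\{x_1,x_2\}$.

*Case 2: every circle contains at most $3k-1$ points of $T$.* Then $k\ge2$. Two circles containing $3k-1$ points each would cover at least $6k-4$ points. This forces $k=2$, with the two circles sharing two points and covering $T$, and then no third circle contains five points. In every case, therefore, some $x_1\in T$ lies on all the circles that contain $3k-1$ points.

Choose a circle $C'$ meeting $T$ in exactly three points $x_1,x_2,x_3$. Every circle contains at most $3k-2$ of the other $4k-3$ points. At most one circle attains this number, since $6k-6>4k-3$. Choose $x_4$ among these other points, on that circle if it exists. Then $T\setminus B$ is balanced. The member of $V$ with coefficients $(0,0,0,1)$ on $B$ is as required. ∎

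### 4.4 The interpolation theorem

**Theorem 13.** *Let $n\ge3$ and $p\ge1$. Let $N\le2p-1$ for the linear, multiquadric, and inverse multiquadric functions, and $N\le2p+1$ for the cubic and thin plate spline. For any set $S\subset\mathbf R^n$ of $N$ points and any real values $(o_x)_{x\in S}$, some function (1) satisfies $\overline f(x)=o_x$ for all $x\in S$. Its centers may be chosen in any prescribed nonempty open set.*

**Proof.** We may assume that $N$ has its largest allowed value. Then $\dim U_S\le2p-1$, since the affine functions span at least two dimensions on two or more points. Take $\Omega$ inside the prescribed set. We verify a hypothesis of Proposition 7.

Suppose first that $\beta$ is not a negative integer, and let $V\subseteq U_S$ have jet rank at most 3. If $\dim V\le3$, choose $\dim V$ points whose coefficient functionals $F_a\mapsto a_x$ are independent on $V$. Lemmas 10 and 4(a) show that $V$ is planar.

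If $\dim V\ge4$, choose four such points. By Lemma 10 they lie on a circle $C$. If the coefficient functional of some $x\notin C$ were nonzero on $V$, we could exchange $x$ for one of the four and keep independence. The new points would not lie on a circle, and Lemma 10 would give jet rank at least 4. So $V\subseteq U_{S\cap C}$, and $V$ is planar by Lemma 9. Hypothesis (b) holds.

Suppose next that $\beta$ is a negative integer. Let $C$ be a circle containing the largest number $M$ of points of $S$, and put $k=\min\{N-M,\lfloor N/4\rfloor\}$. Then $S$ has a balanced subset of $4k$ points: take any $4k$ points if $M\le3k$, and otherwise $3k$ points on $C$ and $k$ off it. Lemma 12 gives $\dim U_S[y]\le N-4k$ for generic $y\in\Omega^k$.

If $k=\lfloor N/4\rfloor$, this dimension is at most 3, and $U_S[y]$ is planar by Lemmas 11(a) and 4(a). If $k=N-M$, then (6) gives $\dim U_{S\cap C}[y]\ge M-3k=N-4k$. Hence $U_S[y]=U_{S\cap C}[y]$, which is planar by Lemma 9. Hypothesis (a) holds.

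Apply Proposition 7 to the functional $L(F_a)=\sum_xa_xo_x$. We obtain $p$ weights and centers for which the vector with entries $o_x-\sum_i\lambda_i\phi(\|x-y_i\|)$ is orthogonal to every admissible $a$. That vector is therefore the restriction to $S$ of an allowed $\psi$. ∎

## 5. Sets that cannot be shattered

A function on $\mathbf R$ *alternates* at $t_1<\dots<t_k$ if its values there are nonzero and alternate in sign. When $h(t)=t^\beta$, the radial part of (1), restricted to a line, has the form

$$f(t)=\sum_{i=1}^p\lambda_i\big((t-s_i)^2+b_i^2\big)^\beta,\qquad b_i\ge c. \tag{7}$$

### 5.1 Sign changes on a line

For $\beta\le-1/2$ the next lemma follows from [3, Theorem 1.2]. The idea of extending $f$ to a half-plane and counting nodal domains is taken from that paper. To cover all $\beta\le1/2$ we move a zero to infinity and use a maximum principle on the boundary line.

**Lemma 14.** *If $\beta\le1/2$, $\beta\ne0$, and all $b_i>0$, then (7) does not alternate at $2p$ points.*

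**Proof.** Suppose it alternates at $t_1<\dots<t_{2p}$. By continuity we may assume $\beta<1/2$. Choose a zero $t^*\in(t_1,t_2)$. The function $|u|^{2\beta}f(t^*-1/u)$ is again of the form (7), and its weights sum to $f(t^*)=0$. It also alternates at $2p$ points, since the substitution permutes an even number of points cyclically. So we may assume $\sum\lambda_i=0$. Merge equal terms and discard zero weights.

For one term with parameters $s,b$, put $D=(t-s)^2+v^2+b^2$ and

$$K(t,v)=\sum_{j\ge0}\gamma_j(2bv)^{2j}D^{\beta-2j},\qquad \gamma_0=1,\quad \frac{\gamma_j}{\gamma_{j-1}}=\frac{(2j-2-\beta)(2j-1-\beta)}{2j(2j-1-2\beta)}.$$

The ratios are nonzero and equal to $1-1/j+O(j^{-2})$, so $j\gamma_j$ has a nonzero limit. Thus $K$ is analytic and even in $v$ away from $(s,\pm b)$, and it tends to $+\infty$ or to $-\infty$ at those points.

Let $\mathcal W=\partial_t^2+\partial_v^2-(2\beta/v)\partial_v$. Direct differentiation gives

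$$\mathcal W(v^{2j}D^{\beta-2j})=2j(2j-1-2\beta)v^{2j-2}D^{\beta-2j}-4b^2(2j-\beta)(2j+1-\beta)v^{2j}D^{\beta-2j-2}.$$

The series therefore telescopes, and $\mathcal WK=0$. Also $K=R^{2\beta}+O(R^{2\beta-1})$ as $R=(t^2+v^2)^{1/2}\to\infty$.

Let $w=\sum\lambda_iK_i$, regarded as a continuous map from the half-plane $v\ge0$ to $[-\infty,\infty]$. Then $w(t,0)=f(t)$, and $w\to0$ at infinity. We claim that each component $Z$ of $\{w\neq0\}$ contains one of the points $(s_i,b_i)$.

Suppose not, and say $w>0$ on $Z$. For small $\eta>0$ the set $Z\cap\{w\ge\eta\}$ is compact. For still smaller $\delta>0$, the function $u=w+\delta t^2$ attains its maximum on this set at a point where $w>\eta$. By evenness, this is a local maximum in the whole plane. But $\mathcal Wu=2\delta>0$, which is impossible at a local maximum with $v>0$. On $v=0$ the equation reads $u_{tt}+(1-2\beta)u_{vv}=2\delta$, which is also impossible because $1-2\beta>0$. This proves the claim, so there are at most $p$ components.

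Label each alternation point by its component. Consecutive labels differ. No subsequence has the form $Z,Z',Z,Z'$ with $Z\ne Z'$, because paths in a half-plane joining interlaced boundary points must meet. A sequence on $p$ symbols with these two properties has length at most $2p-1$ (Davenport and Schinzel [7]). This is a contradiction. ∎

### 5.2 The exact values

**Theorem 15.** *Let $n\ge3$ and $p\ge2$. Then $\mathcal C(\phi,n,p)$ equals*

- *$p$ for the Gaussian;*
- *$2p-1$ for the linear function, every inverse multiquadric, and every multiquadric with $\beta\le1/2$;*
- *$2p+1$ for the cubic.*

*It is at least $2p-1$ for the remaining multiquadrics, and at least $2p+1$ for the thin plate spline.*

**Proof.** The lower bounds follow by interpolating the values $\pm1$, using Theorem 13, or Micchelli's theorem in the Gaussian case. For the upper bounds, take one more point than the stated number, place the points on a line, and label them alternately. Suppose the network induces this dichotomy.

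We first make the signs strict. For the cubic, add a small positive constant. For the other functions, increase all the weights slightly. This can fail only for the linear function with all centers at one point, but $\lambda|t-s|$ cannot induce alternating labels on four points. Once the signs are strict, we may also perturb the $b_i$ in (7) to be positive. Lemma 14 now settles the cases with value $2p-1$.

For the Gaussian, the restriction of $\overline f$ is $e^{-t^2/c^2}$ times a combination of $p$ real exponentials. It has at most $p-1$ zeros, so it cannot alternate at $p+1$ points.

For the cubic, the restriction alternates at $2p+2$ points. Its second derivative $G$ therefore alternates at some $t_1<\dots<t_{2p}$, say with $G(t_1)<0<G(t_{2p})$. Differentiation gives

$$G''(t)=9\sum_i\lambda_ib_i^4\big((t-s_i)^2+b_i^2\big)^{-5/2},\qquad G(t)=\pm\ell(t)+o(1)\quad(t\to\pm\infty),$$

where $\ell(t)=6\sum_i\lambda_i(t-s_i)$. Choose zeros $z_j\in(t_j,t_{j+1})$ of $G$. In each of the $2p-2$ intervals $(z_{j-1},z_j)$, the function $G''$ somewhere has the sign opposite to that of $G(t_j)$. By Lemma 14 it does not alternate at $2p$ points. So $G$ is concave on $(-\infty,z_1]$ or convex on $[z_{2p-1},\infty)$, and by symmetry we may assume the latter.

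A convex function lies above its asymptote, so $\ell(z_{2p-1})\le0$. Since $G(t_{2p})>0$, the slope of $\ell$ is positive. Hence $G\to+\infty$ as $t\to-\infty$, and $G$ has a zero $z_0<t_1$. Then $G''>0$ somewhere in $(z_0,z_1)$. Moreover $G(z_0)=0<-\ell(z_0)$, so $G$ is not convex on $(-\infty,z_0]$, and $G''<0$ somewhere there. Thus $G''$ alternates at $2p$ points after all, a contradiction. ∎

Adaptable widths do not increase the value $2p-1$, but they remove the restriction on the dimension.

**Corollary 16.** *Let $\beta\le1/2$, $\beta\ne0$, and consider the sums $\sum_{i=1}^p\lambda_i(\|x-y_i\|^2+c_i^2)^\beta$ in which the widths $c_i>0$ also adapt. For all $n,p\ge1$, they interpolate arbitrary values on every set of $2p-1$ points, and they shatter no set of $2p$ collinear points.*

**Proof.** On $\mathbf R^n\times(0,\infty)$, the functions $(y,b)\mapsto(\|x-y\|^2+b^2)^\beta$ satisfy

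$$\Delta_yF+F_{bb}+\frac{1-n-2\beta}{b}F_b=0.$$

They are linearly independent for distinct $x$, by the fixed-width case in $\mathbf R^{n+2}$. Theorem 8 gives the first assertion and Lemma 14 the second. ∎

Applied to $m$ collinear points, this example also shows that the bound in Theorem 8 is attained for every $m\ge1$.

### 5.3 Exponents above one half

The restriction on $\beta$ in Lemma 14 cannot be removed.

**Proposition 17.** *Let $p\ge4$. For all $\beta>1/2$ sufficiently close to $1/2$, depending on $p$, some sum of the form (7) with positive $b_i$ alternates at $3p-4\ge2p$ points.*

**Proof.** Let $P$ be a polynomial of degree $3p-5$ with simple positive roots, and put $g(u)=uP(1/u)$. After scaling $P$ we have $g''(u)=M(u)u^{4-3p}$, where $M$ is a polynomial of degree at most $3p-7$ and $M(0)=1$. For $-1=s_1<s_2<\dots<s_p=1$ and large $\Lambda$, put

$$R(t)=\frac{M(t/\Lambda)}{(t^2-1)\prod_{i=2}^{p-1}(t-s_i)^3},\qquad R_i(t)=(t-s_i)^3R(t)\quad(1<i<p).$$

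We choose the interior $s_i$ so that $R_i'(s_i)=0$, by Stieltjes' electrostatic argument. For $\Lambda=\infty$ these are the critical point equations of

$$\sum_{1<i<p}\ln(1-s_i^2)+3\sum_{1<i<j<p}\ln(s_j-s_i).$$

This function has an interior maximum with negative definite Hessian. At that maximum $(\ln|R_i|)''(s_i)>0$, as it is a positive combination of inverse squares. By the implicit function theorem, both $R_i'(s_i)=0$ and $R_i''(s_i)/R_i(s_i)>0$ can be arranged for all large $\Lambda$. Partial fractions then give

$$R(t)=\sum_{i=1}^p\lambda_i\Big(\frac1{t-s_i}+\frac{d_i}{(t-s_i)^3}\Big),\qquad d_i\ge0.$$

Since $R=O(t^{-3})$, we have $\sum\lambda_i=\sum\lambda_is_i=0$.

On $t>1$, the function $G(t)=\sum\lambda_i\big((t-s_i)\ln(t-s_i)+d_i/(2(t-s_i))\big)$ satisfies $G''=R$. Also $\Lambda^{3p-4}R(\Lambda u)\to g''(u)$ locally uniformly on $u>0$. So for a fixed large $\Lambda$ and a suitable affine function $\psi=\sum\kappa_i(t-s_i)$, the sum $G+\psi$ alternates at $3p-4$ points of $(1,\infty)$, just as $g$ does on $(0,\infty)$. Finally, as $\varepsilon\downarrow0$,

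$$\varepsilon^{-1}\sum_{i=1}^p(\lambda_i+\varepsilon\kappa_i)\big((t-s_i)^2+\varepsilon d_i+\varepsilon^2\big)^{(1+\varepsilon)/2}\longrightarrow G(t)+\psi(t)\qquad(t>1).$$

For small $\varepsilon$ the left side alternates at the same points. Rescaling $t$ makes every $b_i$ at least $c$. ∎

## 6. Conclusion

In three or more dimensions, the guarantee of Anthony and Holden for arbitrary point sets can be essentially doubled for every standard basis function except the Gaussian. For the linear and cubic functions, all inverse multiquadrics, and multiquadrics with exponent at most $1/2$, we have found the exact number. In these cases classification and exact interpolation have the same worst case, and collinear points attain it. The constructions use nearby centers and possibly very large weights, and we make no claim about their numerical conditioning.

Two questions remain open. The first is the value of $\mathcal C$ in the plane with a fixed width, where a pair of centers supplies only three conditions. The second is its exact value for the thin plate spline and for multiquadric exponents above $1/2$. For exponents just above $1/2$, Proposition 17 shows that the bound on sign changes used here is false.

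## References

[1] M. Anthony and S. B. Holden, "Quantifying Generalization in Linearly Weighted Neural Networks," *Complex Systems*, **8** (1994) 91–114.

[2] E. B. Baum, "On the Capabilities of Multilayer Perceptrons," *Journal of Complexity*, **4** (1988) 193–215.

[3] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov, "Estimating the Number of Real Zeros of Linear Combinations of Radicals of Polynomials," arXiv:2609.02871 (2026).

[4] G. Blekherman and Z. Teitler, "On Maximum, Typical and Generic Ranks," *Mathematische Annalen*, **362** (2015) 1021–1031.

[5] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network Size and Weights Size for Memorization with Two-Layers Neural Networks," arXiv:2006.02855 (2020).

[6] T. M. Cover, "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," *IEEE Transactions on Electronic Computers*, **14** (1965) 326–334.

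[7] H. Davenport and A. Schinzel, "A Combinatorial Problem Connected with Differential Equations," *American Journal of Mathematics*, **87** (1965) 684–694.

[8] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "Lower Bounds on the VC-Dimension of Smoothly Parametrized Function Classes," pages 362–367 in *Proceedings of the Seventh Annual Workshop on Computational Learning Theory* (New York: ACM Press, 1994).

[9] L. Madden and C. Thrampoulidis, "Memory Capacity of Two Layer Neural Networks with Smooth Activations," arXiv:2308.02001 (2023).

[10] C. A. Micchelli, "Interpolation of Scattered Data: Distance Matrices and Conditionally Positive Definite Functions," *Constructive Approximation*, **2** (1986) 11–22.

[11] T. Motzkin, "The Lines and Planes Connecting the Points of a Finite Set," *Transactions of the American Mathematical Society*, **70** (1951) 451–464.

[12] M. Schmitt, "Neural Networks with Local Receptive Fields and Superlinear VC Dimension," *Neural Computation*, **14** (2002) 919–956.

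[13] M. Schmitt, "Descartes' Rule of Signs for Radial Basis Function Neural Networks," *Neural Computation*, **14** (2002) 2997–3011.

[14] E. D. Sontag, "Feedforward Nets for Interpolation and Classification," *Journal of Computer and System Sciences*, **45** (1992) 20–48.

[15] E. D. Sontag, "Shattering All Sets of $k$ Points in 'General Position' Requires $(k-1)/2$ Parameters," *Neural Computation*, **9** (1997) 337–348.

[16] J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo, "When Expressivity Meets Trainability: Fewer than $n$ Neurons Can Work," arXiv:2210.12001 (2022).
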